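# Regret-to-uncertainty ratios in batch Bayesian optimization: additive batch cost and optimal regret tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ren and Li proved that TS-RSR, run for $T$ rounds of $m$ parallel queries on a finite domain $\mathcal X$, has expected regret $O(\rho_m\sqrt{N\gamma_N\log(|\mathcal X|N^3)})$. Here $N=Tm$, $\gamma_N$ is the maximal information gain, and $\rho_m$ can be of order $\sqrt m$. We show that the same algorithm, without initialization, has expected regret $O((\sqrt{N\gamma_N}+m\log N)\sqrt{\log|\mathcal X|})$ for every kernel. We also show that its regret can have polynomial tails, even if the sampled maxima are averaged. We then analyze a rule that divides by the variance instead of the standard deviation. For this rule, batching adds only the regret of the first round to the bound, an effective dimension replaces $\gamma_N$, and the regret has exponential tails. Its trade-off between mean and tail is optimal up to constants in the worst case over kernels.

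## 1. Introduction

In batch Bayesian optimization (BO), a learner maximizes an unknown function $f:\mathcal X\to\mathbb R$ over $T$ rounds. Each round consists of $m$ queries, all chosen before any of them is answered. A query at $x$ returns $f(x)+\varepsilon$, with independent noise $\varepsilon\sim\mathcal N(0,\sigma_\varepsilon^2)$ and $\sigma_\varepsilon>0$. List the $N=Tm$ queries as $x_1,\dots,x_N$ and let $f^*=\max_x f(x)$. The cumulative and simple regrets are
$$R_{T,m}=\sum_{n=1}^N\big(f^*-f(x_n)\big),\qquad S_{T,m}=\min_{n\le N}\big(f^*-f(x_n)\big).$$
We work in the model of Ren and Li [17].

**Assumption 1.** The set $\mathcal X$ is finite with $|\mathcal X|\ge2$, and $f\sim\mathrm{GP}(0,k)$ for a known kernel with $0<k(x,x)\le1$.

Their algorithm, TS-RSR, minimizes the ratio of a sampled regret to the posterior standard deviation. Their main theorem is
$$\mathbb E[R_{T,m}]=O\Big(\rho_m\sqrt{N\gamma_N\log(|\mathcal X|N^3)}\Big),\tag{1}$$
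where $\rho_m$ is the largest factor by which $m$ further evaluations can shrink a posterior standard deviation. This factor can equal $\sqrt{1+m/\sigma_\varepsilon^2}$, which cancels the benefit of parallel queries. It is removed in [17] by a separate initialization phase of kernel-dependent length. High-probability bounds are left open there, with the suggestion that averaging several sampled maxima might provide them. This leaves the following question.

> **How much does batching really cost a ratio rule, and how light can the tail of its regret be?**

We make three contributions.

First, we remove $\rho_m$ from (1) without changing the algorithm (Theorem 1). The price is an additive term $O(m\sqrt{\log|\mathcal X|}\log N)$ that does not depend on the kernel.

Second, we analyze a *regret-to-variance ratio* rule, RVR, which is given neither $T$ nor a confidence level (Theorem 2). Let $L=\log(2|\mathcal X|)$, and let $D_N=O(\gamma_N)$ be the effective dimension defined in Section 3. Then
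$$\mathbb E[R_{T,m}]\le m\,\mathbb E[f^*]+O\big(\sqrt{ND_NL}\big).$$
Moreover, for every $\delta$, with probability at least $1-\delta$,
$$R_{T,m}\le R_{1,m}+O\Big(\sqrt{ND_NL}+\sqrt{ND_N/L}\,\log(1/\delta)\Big).$$

Finally, we prove that none of these terms can be improved in general (Theorem 3), and that averaging sampled maxima does not give TS-RSR such a tail (Theorem 4).

## 2. Related work

Information-gain bounds originate with Srinivas et al. [23]. For $m=1$, TS-RSR coincides with the PIMS rule of Takeno et al. [25], whose expected regret is $O(\sqrt{N\gamma_N\log|\mathcal X|})$. In the batch setting, a factor such as $\rho_m$ appears in the cumulative bounds of [4, 9, 24], and the initialization that removes it is due to Desautels et al. [4]. For Thompson-type methods, the expected simple regret can be bounded without that factor [12].

The closest work on the batch factor is by Takeno and Iwazaki [27]. They study batched Thompson sampling for functions of bounded RKHS norm, without initialization, and obtain an additive cost of order $\max\{n:n\le6m\gamma_n+m\}$. In dimension $d$ this is $O(m\log^{d+1}m)$ for the squared exponential kernel and $\tilde O(m^{1+d/(2\nu)})$ for the Matérn-$\nu$ kernel. They count all queries of large variance. We count only the rounds in which the variance *at the maximizer* drops sharply, so $\gamma$ does not enter the count. Elimination methods are known to need few batches [10] and to have a delay cost free of $\gamma$, up to logarithms [28]. They take a confidence level as input.

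Heavy regret tails of standard bandit algorithms were studied by Fan and Glynn [5], and for Gaussian process Thompson sampling by Takeno and Iwazaki [26]. Theorem 4 is the analogue for TS-RSR. The closest work on light tails is by Simchi-Levi, Zheng and Zhu [21, 22]. For sequential multi-armed and linear bandits, they obtain exponential tails from bonuses that scale like a variance, and they prove mean–tail trade-offs by a change of measure. Their guarantees hold for fixed reward functions, whereas ours hold under the prior. See [6, 13] for related tail results and [14] for a Bayesian variance bonus. We use these ideas. What we add is a bound for all kernels and batch sizes without logarithmic losses, and a matching lower bound under a Gaussian prior.

Effective dimension appears in kernel bandits in [3, 8, 29], and a log-free bound for sequential linear Thompson sampling is in [19]. For sequential BO with smooth stationary kernels, localization gives rates close to $\sqrt N$ [7, 30]. Those rates can beat general-kernel bounds, including ours, but they use structure that we do not assume.

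Our proofs borrow three further devices. The first is the exchange of a posterior sample with $f$ [18]. The second is a count of multiplicative variance drops, as in rarely switching algorithms [1]. The third is an induction over doubling epochs that bounds variances by regrets [2, 20].

## 3. Problem setup and preliminaries

Let $t(n)=\lceil n/m\rceil-1$ be the number of rounds completed when $x_n$ is chosen. Let $\mathcal F_t$ be generated by the queries, observations and internal randomness of the first $t$ rounds. Given $\mathcal F_t$, the function $f$ is Gaussian with mean $\mu_t$ and pointwise variance $\sigma_t^2$ [16]. It is conditionally independent of the randomness used to choose round $t+1$.

Write $k(x,x')=\phi(x)^\top\phi(x')$ with $\phi(x)\in\mathbb R^{|\mathcal X|}$. For a list $A$ of points, with repetitions allowed, and for $\alpha>0$, put
$$\Phi_A=\sum_{z\in A}\phi(z)\phi(z)^\top,\qquad V_\alpha(x\mid A)=\phi(x)^\top(I+\Phi_A/\alpha)^{-1}\phi(x).$$
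This is the posterior variance at $x$ after evaluating $A$ with noise variance $\alpha$. It lies in $(0,1]$, is nonincreasing as $A$ grows, and is nondecreasing in $\alpha$. With $\lambda=\max\{1,\sigma_\varepsilon^2\}$, define
$$s_n^2(x)=V_{\sigma_\varepsilon^2}(x\mid x_1,\dots,x_n),\qquad v_n(x)=V_\lambda(x\mid x_1,\dots,x_n).$$
Then $\sigma_t=s_{tm}$ and $s_n^2\le v_n$. Both can be computed before the queries are answered.

The maximal information gain and the (scaled) maximal effective dimension are
$$\gamma_n=\max_{|A|=n}\tfrac12\log\det(I+\Phi_A/\sigma_\varepsilon^2),\qquad D_n=\lambda\max_{|A|=n}\operatorname{tr}\big[\Phi_A(\lambda I+\Phi_A)^{-1}\big].$$
Both are nondecreasing in $n$. Let $C_1=2/\log(1+\sigma_\varepsilon^{-2})$. By [23, Lemmas 5.3 and 5.4], every sequence of queries satisfies
$$\sum_{n=1}^N s_{n-1}^2(x_n)\le C_1\gamma_N.\tag{2}$$
Lemma A.2 shows that $D_n\le C_1\gamma_n$. The gap can be unbounded: a kernel of rank $d$ has $D_n\le\lambda d$, while $\gamma_n\sim\frac d2\log n$.

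## 4. Algorithms and statement of main results

**Algorithm 1 (TS-RSR [17]).** For each $n$, with $t=t(n)$, draw an independent sample $\tilde f_n$ from the law of $f$ given $\mathcal F_t$. Let $\tilde f_n^*=\max_x\tilde f_n(x)$ and choose
$$x_n\in\arg\min_{x}\frac{\tilde f_n^*-\mu_t(x)}{s_{n-1}(x)}.$$

**Theorem 1.** *Let Assumption 1 hold and put $\beta=2+2\log|\mathcal X|$. For all $T,m\ge1$ and every $\theta>1$, TS-RSR satisfies*
$$N\,\mathbb E[S_{T,m}]\le\mathbb E[R_{T,m}]\le\theta\sqrt{C_1\beta N\gamma_N}+\frac{3m\sqrt\beta}{2\log\theta}\,\log\Big(1+\frac N{\sigma_\varepsilon^2}\Big).$$
*If $\theta\ge\rho_m$, the last term can be omitted.*

The number $\theta$ occurs only in the analysis. Taking $\theta=\rho_m$ gives (1) without the $N^3$. Taking $\theta=2$ gives the sequential rate of [25] whenever $m\log N=O(\sqrt{N\gamma_N})$. For Matérn kernels the additive term is nearly linear in $m$, compared with $m^{1+d/(2\nu)}$ from the count in [27].

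The second algorithm uses the greedy variance design. Choose $z_{n+1}$ to maximize $V_\lambda(\cdot\mid z_1,\dots,z_n)$, and let $u_n$ be the maximum value. This design depends only on $k$ and $\lambda$, so computing it requires no evaluation of $f$.

**Algorithm 2 (RVR).** Fix $L\ge\log(2|\mathcal X|)$, with equality as the default. For $j\ge1$ let
$$n_j=2^{j-1}m,\qquad\hat D_j=\max_{i\le j}2n_iu_{n_i},\qquad\eta_j=\sqrt{n_jL/\hat D_j}.$$

1. In the first round, query $z_1,\dots,z_m$.
2. For $n$ in *epoch $j$*, meaning $n_j<n\le2n_j$, choose
$$x_n\in\arg\max_x\big\{\mu_{t(n)}(x)+\eta_jv_{n-1}(x)\big\}.\tag{3}$$

Since $\mu_0=0$, step 1 is also an instance of (3), with any positive coefficient. If $g_n$ is the maximum in (3), then $x_n$ minimizes $(g_n-\mu_{t(n)}(x))/v_{n-1}(x)$, which is the ratio behind the name.

**Theorem 2.** *Let Assumption 1 hold. There is a universal constant $C$ such that RVR satisfies the following for all $T,m\ge1$.*

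*(a) $\mathbb E[R_{T,m}]\le m\,\mathbb E[f^*]+C\sqrt{ND_NL}$.*

*(b) For every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$R_{T,m}-R_{1,m}\le C\sqrt{ND_N/L}\,\big(L+\log(1/\delta)\big).$$

*(c) If $T\ge2$, then $\mathbb E[S_{T,m}]\le2C\sqrt{D_NL/N}$.*

The first round satisfies $R_{1,m}\le2m\|f\|_\infty$, which is at most $2m\sqrt{2\log(|\mathcal X|/\delta)}$ with probability at least $1-\delta$. After that round, the bounds depend on $T$ and $m$ only through $N$. In particular, two rounds suffice for the simple-regret rate in (c). If $\delta$ is known in advance, the choice $L=\log(2|\mathcal X|/\delta)$ turns (b) into $O(\sqrt{ND_N\log(|\mathcal X|/\delta)})$.

We turn to lower bounds. Below, $k=\tau^2I$ means that the values of $f$ are independent $\mathcal N(0,\tau^2)$ variables.

**Theorem 3.** *Let $\sigma_\varepsilon=1$ and $N\ge2$. The following hold for every $m$.*

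*(a) For every kernel and every algorithm, $\mathbb E[R_{T,m}]\ge\mathbb E[R_{1,m}]=m\,\mathbb E[f^*]$.*

*(b) There are universal $c,c'>0$ such that, if $k=\tau^2I$ with $0<\tau\le1$ and $|\mathcal X|\ge N^{c'}$, every algorithm has $\mathbb E[R_{T,m}]\ge c\sqrt{ND_N\log|\mathcal X|}$.*

*(c) For every $K\ge2$ and $h\in(0,1]$ there is $\tau\in(0,h]$, equal to $h$ if $K=2$, with the following property. If $|\mathcal X|=K$ and $k=\tau^2I$, every algorithm with $\mathbb E[R_{T,m}]\le B\le NKh/64$ has*
$$\mathbb P\big(R_{T,m}\ge Nh/2\big)\ge K^{-100}\exp(-400Bh/K).$$

To compare (c) with Theorem 2, note that $D_N\le K$ for these kernels. If $m\le\sqrt{NK}$, a guarantee of the form of Theorem 2(a) gives $\mathbb E[R_{T,m}]\le B:=C'\sqrt{NKL}$ for a constant $C'\ge1$. Let $\ell=\log(1/\delta)$ satisfy $C''L\le\ell\le\sqrt{NL/K}$, with $C''$ large enough in terms of $C'$. Then $h=K\ell/(800B)$ is admissible, and (c) gives a kernel on which
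$$\mathbb P\Big(R_{T,m}\ge\frac{\sqrt{NK/L}\;\ell}{1600\,C'}\Big)\ge\delta.$$
So for each $L$, the coefficient of $\log(1/\delta)$ in Theorem 2(b) is optimal up to a constant among algorithms satisfying Theorem 2(a) for all kernels.

**Theorem 4.** *Let $\mathcal X=\{1,2\}$, $k=I$, $\sigma_\varepsilon=1$ and $m=1$. Run TS-RSR with $\tilde f_n^*$ replaced by the average of the maxima of $M\ge1$ independent posterior samples. There is a universal $C_2$ such that, for all $M$ and all $N\ge4$,*
$$\mathbb P(R_{N,1}\ge N-1)\ge N^{-C_2}.$$

This rules out any high-probability bound of the form $N^{1-\epsilon}\operatorname{polylog}(1/\delta)$ for TS-RSR, with or without averaging. On the same instance, RVR has $\mathbb P(R_{N,1}\ge N/2)=e^{-\Theta(\sqrt N)}$, by Theorems 2 and 3(c).

**Remark 1.** The optimality statements are worst-case over kernels. On an easy instance TS-RSR may have a smaller mean regret than RVR. Theorem 3(c) shows that exponential tails force a polynomially growing mean even on two points.

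## 5. Proof of Theorem 1

**Proof outline.** We call a query exceptional if the pending queries have already reduced the standard deviation at the *sampled* maximizer by more than a factor $\theta$.

1. In Section 5.1 we bound the regret of the other queries by the ratio argument of [17, 25]. For exceptional queries we replace the sample by $f$.
2. After this replacement, all exceptional events concern the same point. We count them in Section 5.2.
3. Section 5.3 combines the two bounds.

### 5.1 Decomposition of regret

For $g:\mathcal X\to\mathbb R$, let $x^*(g)$ be its first maximizer in a fixed ordering of $\mathcal X$. With $t=t(n)$, define
$$b_n(g)=\mathbf 1\big\{\sigma_t(x^*(g))>\theta s_{n-1}(x^*(g))\big\},\qquad\tilde Z_n=\max_x\frac{|\tilde f_n(x)-\mu_t(x)|}{\sigma_t(x)}.$$

**Lemma 5.** *For every $n$, with $t=t(n)$,*
$$\mathbb E[f^*-f(x_n)]\le\theta\,\mathbb E[\tilde Z_ns_{n-1}(x_n)]+\mathbb E\big[b_n(f)(\|f\|_\infty+\|\mu_t\|_\infty)\big].$$

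*Proof.* Given $\mathcal F_t$, the query $x_n$ is independent of $f$, and $\tilde f_n$ has the law of $f$. Hence
$$\mathbb E[f^*-f(x_n)]=\mathbb E[\tilde f_n^*-\mu_t(x_n)].$$
Let $\tilde x=x^*(\tilde f_n)$. If $b_n(\tilde f_n)=0$, the choice of $x_n$ gives
$$\frac{\tilde f_n^*-\mu_t(x_n)}{s_{n-1}(x_n)}\le\frac{\tilde f_n(\tilde x)-\mu_t(\tilde x)}{s_{n-1}(\tilde x)}\le\tilde Z_n\frac{\sigma_t(\tilde x)}{s_{n-1}(\tilde x)}\le\theta\tilde Z_n.$$
In all cases, therefore,
$$\tilde f_n^*-\mu_t(x_n)\le\theta\tilde Z_ns_{n-1}(x_n)+b_n(\tilde f_n)\big(\|\tilde f_n\|_\infty+\|\mu_t\|_\infty\big).$$
The last term does not involve $x_n$. It is a function of $\tilde f_n$ and of $(\mathcal F_t,x_1,\dots,x_{n-1})$. Given the latter, $\tilde f_n$ and $f$ have the same law, because the pending queries were computed from other independent samples. We may thus replace $\tilde f_n$ by $f$ in its expectation. ∎

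### 5.2 Bounding $\sum_n b_n(f)$

**Lemma 6.** *Almost surely, $\sum_{n\le N}b_n(f)\le mH$, where $H=\log(1+N/\sigma_\varepsilon^2)/(2\log\theta)$. If $\theta\ge\rho_m$, the sum is zero.*

*Proof.* Let $x^*=x^*(f)$. If $b_n(f)=1$ and $t=t(n)$, then
$$\sigma_t(x^*)>\theta s_{n-1}(x^*)\ge\theta\sigma_{t+1}(x^*).$$
Every list $A$ of length $N$ has $\Phi_A\preceq NI$. Hence
$$\prod_{t=0}^{T-1}\frac{\sigma_t(x^*)}{\sigma_{t+1}(x^*)}=\frac{\sigma_0(x^*)}{\sigma_T(x^*)}\le\sqrt{1+N/\sigma_\varepsilon^2}.$$
All factors are at least one, so at most $H$ of them exceed $\theta$. Each round has $m$ queries, which proves the first claim. The second is immediate from the definition of $\rho_m$. ∎

### 5.3 Completing the proof

Lemma A.1, applied conditionally on $\mathcal F_{t(n)}$, gives $\mathbb E\tilde Z_n^2\le\beta$. By Cauchy–Schwarz and (2),
$$\sum_{n\le N}\mathbb E[\tilde Z_ns_{n-1}(x_n)]\le\sqrt{N\beta\cdot C_1\gamma_N}.$$
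Lemma A.1 also gives $\mathbb E\|f\|_\infty^2\le\beta$. Since $\|\mu_t\|_\infty\le\mathbb E[\|f\|_\infty\mid\mathcal F_t]$, Doob's $L^2$ inequality yields $\mathbb E\max_{t<T}\|\mu_t\|_\infty\le2\sqrt\beta$. By Lemma 6,
$$\sum_{n\le N}\mathbb E\big[b_n(f)(\|f\|_\infty+\|\mu_{t(n)}\|_\infty)\big]\le mH\,\mathbb E\Big[\|f\|_\infty+\max_{t<T}\|\mu_t\|_\infty\Big]\le3mH\sqrt\beta,$$
and the left side vanishes if $\theta\ge\rho_m$. Summing Lemma 5 bounds $\mathbb E[R_{T,m}]$ as claimed. Finally, $NS_{T,m}\le R_{T,m}$. ∎

## 6. Proof of Theorem 2

**Decomposition of regret.** For $T=1$, the claims follow from Theorem 3(a). Let $T\ge2$ and $J=\lceil\log_2T\rceil$, so that $n_J<N\le2n_J$. RVR does not use $T$, so we may continue it to the end of epoch $J$. Put
$$r(x)=f^*-f(x),\qquad w_j=v_{n_j},\qquad Z_t=\max_x\frac{|f(x)-\mu_t(x)|}{\sigma_t(x)}.$$
Let $\bar r_j$, $\bar w_j$ and $\zeta_j^2$ be the averages of $r(x_n)$, $w_j(x_n)$ and $Z_{t(n)}^2$ over the $n_j$ indices of epoch $j$. Since $r\ge0$,
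$$R_{T,m}-R_{1,m}\le\sum_{j=1}^Jn_j\bar r_j.\tag{4}$$

**Proof outline.**

1. Section 6.1 bounds the variances within an epoch by the effective dimension and the variances at its start.
2. Section 6.2 derives one inequality that controls both the regret of an epoch and the variances at its end.
3. Section 6.3 iterates it to obtain a bound on every sample path.
4. Section 6.4 applies Jensen's inequality, which avoids a union bound over rounds.

### 6.1 Bounding sums of variances

**Lemma 7.** *For any sequence of points and any integers $0\le a<b$,*
$$\sum_{n=a+1}^bv_{n-1}(x_n)\le\frac32\Big(D_{b-a}\sum_{n=a+1}^bv_a(x_n)\Big)^{1/2}.$$

*Proof.* Let $P=I+\Phi_{(x_1,\dots,x_a)}/\lambda$ and $Q=\Phi_{(x_{a+1},\dots,x_b)}/\lambda$. Let $\omega_i\ge0$ be the eigenvalues of $P^{-1/2}QP^{-1/2}$. The matrix determinant lemma gives
$$\sum_{n=a+1}^b\log\big(1+v_{n-1}(x_n)/\lambda\big)=\sum_i\log(1+\omega_i).$$
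We have $\sum_i\omega_i=\operatorname{tr}(QP^{-1})=\lambda^{-1}\sum_{n=a+1}^bv_a(x_n)$. Since $P\succeq I$,
$$\sum_i\frac{\omega_i}{1+\omega_i}=\operatorname{tr}[Q(P+Q)^{-1}]\le\operatorname{tr}[Q(I+Q)^{-1}]\le\frac{D_{b-a}}\lambda.$$
The inequality $\log(1+\omega)\le\omega/\sqrt{1+\omega}$ and Cauchy–Schwarz now give
$$\sum_i\log(1+\omega_i)\le\Big(\sum_i\omega_i\Big)^{1/2}\Big(\sum_i\frac{\omega_i}{1+\omega_i}\Big)^{1/2}\le\frac1\lambda\Big(D_{b-a}\sum_{n=a+1}^bv_a(x_n)\Big)^{1/2}.$$
Finally, $v_{n-1}(x_n)/\lambda\le1$, and $\log(1+y)\ge y\log2\ge2y/3$ on $[0,1]$. ∎

Applied to the greedy design, this lemma gives (see Lemma A.3)
$$D_{n_j}\le\hat D_j\le28D_{n_j},\qquad\max_xw_1(x)\le14\hat D_1/m.\tag{5}$$

### 6.2 Bounding one epoch

**Lemma 8.** *Let $Y_j=\zeta_j+\frac32\sqrt L$. For every $j\ge1$ and $x\in\mathcal X$,*
$$\bar r_j+\eta_jw_{j+1}(x)\le r(x)+\frac{\eta_j}8\big(w_j(x)+\bar w_j\big)+\frac{4Y_j^2}{\eta_j}.$$

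*Proof.* Let $n$ belong to epoch $j$ and put $t=t(n)$. Since $n_j$ is a multiple of $m$, we have $tm\ge n_j$. Thus $\sigma_t^2\le w_j$, and $|f-\mu_t|\le Z_t\sqrt{w_j}$ pointwise. Also $v_{n-1}\ge w_{j+1}$. By (3),
$$\mu_t(x)+\eta_jw_{j+1}(x)\le\mu_t(x_n)+\eta_jv_{n-1}(x_n).$$
Replacing $\mu_t$ by $f$ at both points gives
$$r(x_n)+\eta_jw_{j+1}(x)\le r(x)+Z_t\sqrt{w_j(x)}+Z_t\sqrt{w_j(x_n)}+\eta_jv_{n-1}(x_n).$$
Average over the epoch. By Cauchy–Schwarz, the two middle terms contribute at most $\zeta_j(\sqrt{w_j(x)}+\sqrt{\bar w_j})$. By Lemma 7 and (5), the last term contributes at most
$$\tfrac32\eta_j\sqrt{\hat D_j\bar w_j/n_j}=\tfrac32\sqrt{L\bar w_j}.$$
Hence
$$\bar r_j+\eta_jw_{j+1}(x)\le r(x)+Y_j\sqrt{w_j(x)}+Y_j\sqrt{\bar w_j}.$$
Apply $Y\sqrt w\le\eta w/8+2Y^2/\eta$ to each of the last two terms. ∎

### 6.3 Bounding $\sum_jn_j\bar r_j$

Let $a_j=n_j/\eta_j=\sqrt{n_j\hat D_j/L}$ and $a=\sum_{j\le J}a_j$. These numbers are deterministic.

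**Lemma 9.** *Let $W=a^{-1}\sum_{j\le J}a_j\zeta_j^2$. On every sample path,*
$$\sum_{j\le J}n_j\bar r_j\le\tfrac43\,a\,(86L+32W).$$

*Proof.* Define recursively
$$B_1=14\eta_1\hat D_1/m,\qquad G_j=\tfrac14B_j+4Y_j^2/\eta_j,\qquad B_{j+1}=\tfrac32G_j.$$
We claim that, for every $j$,
$$\eta_jw_j(x)\le2r(x)+B_j\quad\text{for all }x\in\mathcal X.\tag{6}$$
For $j=1$ this follows from (5). Suppose that it holds for $j$. Averaging over the queries of epoch $j$ gives $\eta_j\bar w_j\le2\bar r_j+B_j$. Inserting both bounds in Lemma 8 yields
$$\tfrac34\bar r_j+\eta_jw_{j+1}(x)\le\tfrac54r(x)+G_j\quad\text{for all }x.\tag{7}$$
Since $\hat D_j$ is nondecreasing, $\eta_{j+1}\le\sqrt2\,\eta_j\le\frac32\eta_j$. So (7) implies
$$\eta_{j+1}w_{j+1}(x)\le\tfrac{15}8r(x)+\tfrac32G_j,$$
which proves (6) for $j+1$.

Taking $x$ to be a maximizer of $f$ in (7) gives $\bar r_j\le\frac43G_j$. Moreover, $n_1B_1=14La_1$ and
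$$n_1G_1=\tfrac14n_1B_1+4a_1Y_1^2,\qquad n_{j+1}G_{j+1}=\tfrac34n_jG_j+4a_{j+1}Y_{j+1}^2.$$
Summing these identities gives
$$\sum_{j\le J}n_jG_j\le14La_1+16\sum_{j\le J}a_jY_j^2.$$
The lemma follows from $Y_j^2\le2\zeta_j^2+\frac92L$. ∎

### 6.4 Completing the proof

Lemma A.1, applied conditionally on $\mathcal F_t$, gives $\mathbb Ee^{Z_t^2/4}\le\sqrt2|\mathcal X|\le e^L$. The variable $W$ is a convex combination of the $Z_t^2$ with deterministic weights. Jensen's inequality therefore gives $\mathbb Ee^{W/4}\le e^L$, and so
$$\mathbb EW\le4L,\qquad\mathbb P\big(W>4L+4\log(1/\delta)\big)\le\delta.$$
Since $a_j\le2^{-(J-j)/2}a_J$, the bound (5) yields
$$a\le(2+\sqrt2)\sqrt{28ND_N/L}.$$
Together with (4) and Lemma 9, this proves (b) with $C=1000\sqrt{28}$. It also proves $\mathbb E[R_{T,m}-R_{1,m}]\le C\sqrt{ND_NL}$. Part (a) follows from Theorem 3(a). Part (c) follows from
$$S_{T,m}\le\frac{R_{T,m}-R_{1,m}}{N-m},\qquad N-m\ge N/2.\qquad∎$$

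## 7. Proofs of Theorems 3 and 4

### 7.1 Proof of Theorem 3

**(a)** The first $m$ queries are independent of $f$, which has mean zero. Later regrets are nonnegative.

**(b)** The values of $f$ at the successive newly visited points are independent $\mathcal N(0,\tau^2)$ variables, and at most $N$ points are visited. Thus $\mathbb E\max_nf(x_n)\le\tau\sqrt{2\log N}$. The standard lower bound for Gaussian maxima gives $\mathbb Ef^*\ge c_0\tau\sqrt{\log|\mathcal X|}$ for a universal $c_0>0$. With $c'=8/c_0^2$,
$$\mathbb E[R_{T,m}]\ge\tfrac12c_0N\tau\sqrt{\log|\mathcal X|}.$$
The claim follows because $D_N\le\max_{|A|=N}\operatorname{tr}\Phi_A=N\tau^2$.

**(c)** Let $q$ be the median of the maximum of $K-1$ independent standard normal variables. Then $0\le q\le\sqrt{2\log K}$, and $q=0$ if $K=2$. Set $\tau=h/(q+1)$ and
$$E_x=\Big\{-2\tau\le f(x)\le-\tau,\quad\tau q\le\max_{y\ne x}f(y)\le\tau(q+2)\Big\}.$$
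By Gaussian isoperimetry, a 1-Lipschitz function of a standard Gaussian vector exceeds its median by more than 2 with probability at most $\mathbb P(\mathcal N(0,1)>2)<0.023$. Hence $\mathbb P(E_x)\ge0.135\cdot0.477>1/16$.

Let $N_x$ count the queries at $x$. On $E_x$ each of them has regret at least $h$, so $B\ge h\sum_x\mathbb E[N_x\mathbf 1_{E_x}]$. We can therefore fix $x$ with
$$\mathbb E[N_x\mid E_x]\le\frac{16B}{Kh}\le\frac N4.$$

Draw $f$ from the prior conditioned on $E_x$, and let $g=f+5h\mathbf 1_{\{x\}}$. Then $0\le g(x)\le5h$. Also $g(x)\ge\tau(5q+3)$, so $g(x)$ exceeds every other value of $g$ by at least $h$. Let $P$ and $Q$ be the joint laws of $f$ and the history when the algorithm is run on $f$ and on $g$, respectively. The chain rule for relative entropy gives
$$\mathrm{KL}(P\|Q)=\tfrac12(5h)^2\,\mathbb E_PN_x\le200Bh/K.$$
The event $A=\{N_x\le N/2\}$ has $P(A)\ge1/2$. By data processing,
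$$\mathrm{KL}(P\|Q)\ge P(A)\log\frac1{Q(A)}-\log2.$$
Hence $Q(A)\ge\frac14e^{-400Bh/K}$. On $A$, the regret for the objective $g$ is at least $Nh/2$.

It remains to compare the law of $g$ with the prior. On its support, its density with respect to the prior is
$$\frac1{\mathbb P(E_x)}\exp\Big(\frac{g(x)^2-(g(x)-5h)^2}{2\tau^2}\Big)\le16\,e^{25(q+1)^2/2}\le16\,e^{25}K^{50}.$$
Under the prior, therefore,
$$\mathbb P(R_{T,m}\ge Nh/2)\ge\frac{e^{-400Bh/K}}{64e^{25}K^{50}}.$$
Since $64e^{25}\le2^{50}\le K^{50}$, this proves (c). ∎

### 7.2 Proof of Theorem 4

The first query is independent of $f$. By symmetry, assume that it is the point 1, and let $\varepsilon_1$ be its noise. Let $\xi_1,\xi_2,\dots$ be the noises in the successive evaluations of the point 2. Consider the event $\mathcal E$ that
$$f(1)\in[1,2],\quad f(2)\in[-1,0],\quad\varepsilon_1\le-6-16\sqrt{\log N},\quad\sum_{i\le s}\xi_i\ge-s-1\ \text{ for all }s.$$
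The last condition has probability at least $1-e^{-2}$, by the maximal inequality for the martingale $\exp(-2\sum_{i\le s}\xi_i-2s)$. The four conditions are independent, so $\mathbb P(\mathcal E)\ge2N^{-C_2}$ for a universal $C_2$.

Condition on $f$ and the noises, with $\mathcal E$ holding. Suppose that $1\le t<N$ and that the point 1 has been queried only once in the first $t$ rounds. Then $\mu_t(1)\le-2-8\sqrt{\log N}$ and $\mu_t(2)\ge-2$. Thus
$$\Gamma:=\mu_t(2)-\mu_t(1)\ge8\sqrt{\log N},\qquad\sigma_t(1)=2^{-1/2},\qquad N^{-1/2}\le\sigma_t(2)\le1.$$
Let $g_1,\dots,g_M$ be the fresh posterior samples. Their averaged maximum equals $\mu_t(2)+\sigma_t(2)\chi+U$, where
$$\chi\sim\mathcal N(0,1/M),\qquad U=\frac1M\sum_{l=1}^M\big(g_l(1)-g_l(2)\big)^+.$$
Each difference has mean $-\Gamma$ and variance at most $3/2$, so $\mathbb EU\le e^{-\Gamma^2/3}$. Hence $|\chi|\le\Gamma/4$ and $U\le\sigma_t(2)$, except with probability at most
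$$e^{-\Gamma^2/32}+\sqrt N\,e^{-\Gamma^2/3}\le2N^{-2}.$$
When both inequalities hold, the ratio at the point 2 is at most $\Gamma/4+1<\Gamma$. The ratio at the point 1 is at least $\frac{3\sqrt2}4\Gamma>\Gamma$. So the algorithm queries 2.

Summing over the first time this fails, all of $x_2,\dots,x_N$ equal 2 with conditional probability at least $1-2/N\ge1/2$. Each of these queries has regret at least 1. ∎

## 8. Conclusion

The factor $\rho_m$ in the guarantee for TS-RSR can be replaced by a kernel-independent additive term that is nearly linear in $m$. Its heavy tails are a property of the algorithm and survive averaging. RVR attains the optimal worst-case trade-off between mean and tail, and its bound pays for batching only in the first round. We have not optimized its constants or tested it numerically. We also do not know whether the factor $\log N$ in the additive term of Theorem 1 is necessary.

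## Appendix A. Auxiliary results

**Lemma A.1.** *Let $\xi_1,\dots,\xi_K$ be centered Gaussian variables of variance at most one, with arbitrary dependence. Then $\mathbb E\max_i\xi_i^2\le2+2\log K$ and $\mathbb E\exp(\max_i\xi_i^2/4)\le\sqrt2K$.*

*Proof.* For the first claim, integrate $\mathbb P(\max_i\xi_i^2>y)\le\min\{1,Ke^{-y/2}\}$ over $y\ge0$. For the second, bound the maximum by the sum and use $\mathbb Ee^{\xi_i^2/4}\le\sqrt2$. ∎

**Lemma A.2.** *For every $n$, $D_n\le C_1\gamma_n$.*

*Proof.* By summing over the eigenvalues of $\Phi_A$, it suffices to show that for $y\ge0$,
$$\frac{\lambda y}{\lambda+y}\le\frac{\log(1+y/\sigma_\varepsilon^2)}{\log(1+1/\sigma_\varepsilon^2)}.$$
If $\sigma_\varepsilon\ge1$, the left side is at most $\sigma_\varepsilon^2\log(1+y/\sigma_\varepsilon^2)$, and $\sigma_\varepsilon^2\le1/\log(1+1/\sigma_\varepsilon^2)$. If $\sigma_\varepsilon<1$, the left side is at most $\min\{y,1\}$. The right side is concave and increasing, and equals $y$ at $y=0$ and $y=1$. It is therefore at least $\min\{y,1\}$. ∎

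The last lemma compares the greedy design with the effective dimension, in the spirit of the Kiefer–Wolfowitz theorem (see [11, 15]).

**Lemma A.3.** *For every $n\ge1$, $\ D_n/(2n)\le u_n\le14D_n/(n+1)$. Consequently (5) holds.*

*Proof.* Let $G=(z_1,\dots,z_n)$ and let $A$ be any list of length $n$. The map $\Phi\mapsto\operatorname{tr}[\Phi(\lambda I+\Phi)^{-1}]$ is monotone, so
$$\lambda\operatorname{tr}[\Phi_A(\lambda I+\Phi_A)^{-1}]\le\lambda\operatorname{tr}[(\Phi_A+\Phi_G)(\lambda I+\Phi_A+\Phi_G)^{-1}]\le\lambda\operatorname{tr}[(\Phi_A+\Phi_G)(\lambda I+\Phi_G)^{-1}].$$
The last expression is a sum of $2n$ values of $V_\lambda(\cdot\mid G)$, each at most $u_n$. This proves the lower bound.

For the upper bound, we show by induction that $u_b\le14D_n/(b+1)$ for $0\le b\le n$. For $b=0$, use $D_n\ge D_1=\lambda u_0/(\lambda+u_0)\ge u_0/2$. For $b\ge1$, let $a=\lfloor b/2\rfloor$. Lemma 7, applied to the greedy design, gives
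$$(b-a)u_b\le\sum_{i=a+1}^bu_{i-1}\le\tfrac32\sqrt{D_n(b-a)u_a}.$$
Since $a+1\ge(b+1)/2$ and $b-a\ge(b+1)/3$, the induction hypothesis yields
$$u_b^2\le\frac94\cdot\frac{14D_n^2}{(a+1)(b-a)}\le\frac{189D_n^2}{(b+1)^2}\le\Big(\frac{14D_n}{b+1}\Big)^2.$$
Finally, (5) follows from the monotonicity of $D_n$ and from $\max_xw_1(x)=u_m$. ∎
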